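\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{te}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{A}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\mx}{\mathbf{x}}
\newcommand{\me}{\mathbf{e}}
\newcommand{\mg}{\mathbf{g}}
\newcommand{\md}{\mathbf{d}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{The Penalty Method EFIX-G Can Fail from Every Starting Point: Sharp Condition Number Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
EFIX-G is a distributed method that takes one inexact Newton step on a quadratic penalty function and then increases the penalty parameter. Its limit is known to be optimal, but the existence of the limit is an assumption. We determine for which condition numbers $L/\mu$ this assumption can be removed, for any inner solver that meets the residual test of the method. The threshold is $2$ for general strongly convex costs and $\kappa^*\approx 3.875$ for regularized logistic regression. Below the threshold the method always converges. Above it, for every connected network with at least two nodes, every increasing penalty sequence and every prescribed tolerance sequence, there is a problem in three variables on which the method converges from no starting point, not even from the solution. The same holds for the factorial penalties and data-dependent tolerances with which the method was proposed. For prescribed tolerances we also show that, above the threshold, it is PSPACE-hard to distinguish convergence from every starting point from convergence from none.
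\end{abstract}

\section{Introduction}

Let $N\ge2$ nodes of a connected network seek the solution $y^*$ of
\begin{equation}\label{prob}
\min_{y\in\RR^n} f(y)=\sum_{i=1}^N f_i(y),
\end{equation}
where node $i$ knows only $f_i$ and $\mu I\preceq\nabla^2f_i\preceq LI$ with $\mu>0$.

Penalty methods give each node its own copy of $y$ and charge for disagreement with a weight $\theta_s\to\infty$. In the classical scheme, each penalty function is minimized up to a tolerance $\varepsilon_s\to0$ \cite{NW}. The method EFIX-G of Jakoveti\'c, Kreji\'c and Krklec Jerinki\'c \cite{efix} is cheaper. It minimizes only one quadratic model for each $\theta_s$, so it evaluates derivatives once per outer iteration. Its guarantee is also weaker. By \cite[Theorem 4.1]{efix}, the accumulation points of a bounded sequence are feasible, and the limit of a convergent sequence is optimal. A complexity bound, $\mathcal O(\epsilon^{-1})$ outer iterations, is proved only for quadratic costs. Since the method performs well on logistic regression, one may hope for global convergence on that class, or at least for convergence from good starting points.

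This paper shows how far the guarantee can be improved. Let $\kappa_0=2$ for general costs, and for logistic regression with regularization parameter $\mu$ let $\kappa_0$ be
\begin{equation}\label{kstar}
\kappa^*=1+\min_{t>0:\ \sinh t>2t}\ \frac{t(1+\cosh t)}{2(\sinh t-2t)}\approx3.875 .
\end{equation}
The following results hold for all sequences that satisfy the residual test of EFIX-G.

If $L/\mu<\kappa_0$, every sequence converges to the solution, and the $\mathcal O(\epsilon^{-1})$ bound holds for $\theta_s=s$ and $\varepsilon_s=\mathcal O(1/s)$ (Theorem \ref{conv}). If $L/\mu>\kappa_0$, then for every network, every increasing sequence $\theta_s\to\infty$ and every prescribed sequence $\varepsilon_s\to0$, there is a problem with $n=3$ on which the method fails from \emph{every} starting point. All sequences are bounded and none has an optimal accumulation point (Theorem \ref{fail}). The experiments in \cite{efix} use factorial penalties and tolerances that depend on the data, and Theorem \ref{balanced} gives the same conclusion for that choice. Finally, for $L/\mu>\kappa_0$ and prescribed tolerances, it is PSPACE-hard to tell problems on which all sequences converge from problems on which none does (Theorem \ref{hard}). Even when all of them converge, they may need exponentially many iterations (Corollary \ref{slow}).

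The failure is caused by the penalty. For finite $\theta_s$ the nodes disagree, in a way that does not depend on the starting point. We add samples that react to this disagreement. They push the iterates away from the solution and then stop acting abruptly, which leaves the iterates in the basin of a Newton cycle.

It is classical that Newton's method can cycle on convex functions from some starting points; see the examples in \cite{polyak}. For logistic regression, the lack of monotonicity is discussed in \cite{BL} and divergent examples are given in \cite{mount}. The sufficiency of $L<2\mu$ for Newton's method is folklore, and damped steps converge globally under Hessian stability \cite{KSJ}. Ordinary Newton iterations always converge near the solution, so they cannot fail in the way described above. To our knowledge the constant $\kappa^*$ is new even for them. Its derivation uses the quadratic bound of Jaakkola and Jordan \cite{JJ}.

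Among distributed penalty methods, adaptive Network Newton \cite{NN} and the sequential method of \cite{dinas} iterate on each penalty function until its true gradient is small. For the latter, all accumulation points are optimal. First order methods with increasing penalties also have global guarantees \cite{li}. Our examples show what is lost when the true gradient is replaced by that of a single model. A counterexample for a different penalty method, from a particular starting point, appears in \cite{leyffer}. The idea of proving hardness by letting an optimization method simulate a circuit comes from work on the simplex method \cite{FS} and on online gradient descent \cite{CRW}. There the initial state is part of the instance. Here the penalty sequence erases the initial state and loads the computation.

Section 2 fixes the setting. Section 3 treats problems below the threshold and Section 4 those above it. The complexity results are in Section 5, and Section 6 discusses the limitations.

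\section{Preliminaries}

We write $\mx=(x_1;\dots;x_N)\in\RR^{nN}$, $F(\mx)=\sum_if_i(x_i)$ and $\mx^*=(y^*;\dots;y^*)$. Norms are Euclidean. The following assumptions hold throughout.

\begin{ass}
$N\ge2$, and $W\in\RR^{N\times N}$ is symmetric and doubly stochastic, with positive diagonal and a connected graph.
\end{ass}
\begin{ass}
Each $f_i$ is $C^2$ and $\mu I\preceq\nabla^2f_i(y)\preceq LI$ for all $y$.
\end{ass}
\begin{ass}
$0<\theta_1<\theta_2<\cdots$, $\theta_s\to\infty$, $\varepsilon_s\ge0$ and $\varepsilon_s\to0$.
\end{ass}

Let $\Lambda=I-W$ and $\LL=\Lambda\otimes I$, and let $\lambda$ be the smallest positive eigenvalue of $\Lambda$. For scalars or vectors $z_1,\dots,z_N$ we write $(\Lambda z)_i=\sum_jw_{ij}(z_i-z_j)$. The gradient at $y'$ of the quadratic model of a function $\phi$ built at $y$ is
$$M_\phi(y,y')=\nabla\phi(y)+\nabla^2\phi(y)(y'-y).$$
A sequence $\{\mx^s\}_{s\ge0}$, with arbitrary $\mx^0$, is called \emph{admissible} if
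\begin{equation}\label{adm}
\|M_F(\mx^{s-1},\mx^s)+\theta_s\LL\mx^s\|\le\varepsilon_s,\qquad s\ge1 .
\end{equation}
This is the residual test (27) of \cite{efix}. The number of inner iterations of EFIX-G is chosen to enforce it, and it is the only property of the inner solver used in the convergence proof there. Exact inner solves give an admissible sequence from every $\mx^0$.

The \emph{general class} consists of all problems satisfying A2. The \emph{logistic class} consists of those with
$$f_i(y)=\sum_{j\in J_i}\ell(a_j^Ty)+\frac\mu2\|y\|^2,\qquad\ell(u)=\log(1+e^{-u}),$$
where $a_j$ is a feature vector multiplied by its label.

Let $\sigma(u)=\frac12\tanh(u/2)$, so that $\ell'=\sigma-\frac12$. The function $\ell''$ is even, $0<\ell''\le\ell''(0)=\frac14$, $|\ell'''|\le\frac14$, and $\ell'''(u)<0$ for $u>0$. Put
$$T(u,u')=\ell'(u)+\ell''(u)(u'-u).$$
A term $\omega\ell(U(y))$ with $U$ affine contributes $\omega\,T(U(y),U(y'))\nabla U$ to $M_\phi(y,y')$. The function $\sigma(u)-u\sigma'(u)$ increases from $-\frac12$ to $\frac12$, so $|T(u,0)|\le1$. Together with $\ell''(u)\le e^{-|u|}$, this gives
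\begin{equation}\label{T}
|T(u,u')|\le1+\frac{|u'|}4,\qquad|T(u,u')+\mathbf 1_{u<0}|\le(1+|u'-u|)\,e^{-|u|}.
\end{equation}
We call a term \emph{saturated} when $|u|$ is large and the second bound is used.

The next lemma is a form of the familiar $\mathcal O(1/\theta)$ penalty error, cf.\ \cite{yuan}.

\begin{lemma}\label{lin}
Let $\HH$ be symmetric with spectrum in $[\mu,L]$, let $\mg$ be in the range of $\LL$, and let $(\HH+\theta\LL)\me=-\mg+\mathbf r$. Then
$$\|\me\|\le\frac{\|\mathbf r\|}\mu+\Big(1+\frac L\mu\Big)\frac{\|\mg\|}{\lambda\theta}.$$
\end{lemma}
\begin{proof}
Write $\mg=\LL\mathbf v$ with $\|\mathbf v\|\le\|\mg\|/\lambda$. Then $(\HH+\theta\LL)(\me+\mathbf v/\theta)=\mathbf r+\HH\mathbf v/\theta$, and $\HH+\theta\LL\succeq\mu I$.
\end{proof}

\begin{lemma}\label{basic}
Let $\{\mx^s\}$ be admissible and $\me^s=\mx^s-\mx^*$. Let $\Delta_s$ be the maximum of $\|\nabla^2F(\mx)-\nabla^2F(\mx^{s-1})\|$ on the segment $[\mx^{s-1},\mx^s]$. There is a constant $C$, depending on the problem and on $W$, such that
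\begin{align}
\mu\|\me^s\|&\le(L-\mu)\|\me^{s-1}\|+\varepsilon_s+C/\theta_s,\label{b1}\\
\mu\|\me^s\|&\le\Delta_s\|\mx^s-\mx^{s-1}\|+\varepsilon_s+C/\theta_s,\label{b2}\\
\mu\|\mx^s\|&\le\|M_F(\mx^{s-1},0)\|+\varepsilon_s.\label{b3}
\end{align}
\end{lemma}
\begin{proof}
The blocks of $\mg=\nabla F(\mx^*)$ sum to zero, so $\mg$ is in the range of $\LL$. Let $\mathbf r$ be the vector in \eqref{adm}, let $\HH=\nabla^2F(\mx^{s-1})$, and let $\bar\HH_s$ be the mean Hessian on $[\mx^*,\mx^s]$. Then
\begin{align*}
(\HH+\theta_s\LL)\me^s&=-\mg+\mathbf r+(\HH-\bar\HH_{s-1})\me^{s-1},\\
(\bar\HH_s+\theta_s\LL)\me^s&=-\mg+\mathbf r+\nabla F(\mx^s)-M_F(\mx^{s-1},\mx^s),\\
(\HH+\theta_s\LL)\mx^s&=\mathbf r-M_F(\mx^{s-1},0).
\end{align*}
Apply Lemma \ref{lin} to each identity.
\end{proof}

By \eqref{T} and \eqref{b3}, admissible sequences of logistic problems are bounded.

\section{EFIX-G: Problems below the threshold}

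Define the even analytic function
$$c(t)=\frac{\sigma(t)}t-2\sigma'(t)=\frac{\sinh t-2t}{2t(1+\cosh t)}.$$
It equals $-\frac14$ at zero, is positive for large $t$ and tends to zero at infinity. It therefore has a maximum $c^*>0$, and \eqref{kstar} reads $\kappa^*=1+1/(4c^*)$. Numerically, the maximum is attained near $t=4.46$. The proofs do not use numerical values.

\begin{lemma}\label{descent}
For a logistic problem, let $\mu'=\mu-4c^*(L-\mu)$. Then for all $\mx$ and $\md$,
$$F(\mx+\md)-F(\mx)\le M_F(\mx,\mx+\md)^T\md-\frac{\mu'}2\|\md\|^2 .$$
\end{lemma}
\begin{proof}
Since $\sigma(u)/u$ decreases for $u>0$, the function $\ell(u)+u/2$ is concave in $u^2$. This gives the bound of \cite{JJ},
$$\ell(u+v)-\ell(u)\le\ell'(u)v+\frac{\sigma(u)}{2u}v^2=T(u,u+v)\,v+\frac{c(u)}2v^2 .$$
Apply it with $u=a_j^Tx_i$ and $v=a_j^Td_i$. Assumption A2 at $y=0$ gives $\sum_{j\in J_i}(a_j^Td_i)^2\le4(L-\mu)\|d_i\|^2$. The regularizer changes by exactly $\mu(x_i+d_i)^Td_i-\frac\mu2\|d_i\|^2$. Summing over $j$ and $i$ proves the claim.
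\end{proof}

\begin{te}\label{conv}
Suppose that $L<2\mu$, or that the problem is logistic and $L<\kappa^*\mu$. There is $\rho\in(0,1)$, depending only on $\mu$ and $L$, such that every admissible sequence satisfies
$$\|\mx^s-\mx^*\|=\mathcal O\Big(\rho^s+\sum_{k=1}^s\rho^{s-k}(\varepsilon_k+\theta_k^{-1})\Big).$$
In particular $\mx^s\to\mx^*$. If $\theta_s=s$ and $\varepsilon_s=\mathcal O(1/s)$, accuracy $\epsilon$ is reached in $\mathcal O(\epsilon^{-1})$ outer iterations.
\end{te}
\begin{proof}
For $L<2\mu$, iterate \eqref{b1}. In the logistic case we have $\mu'>0$. Let $\Pi$ be the orthogonal projector onto the kernel of $\LL$, and let $\delta_s=\|\mx^s-\Pi\mx^s\|\le\|\me^s\|$. The sequence is bounded, so \eqref{adm} gives $\delta_s=\mathcal O(1/\theta_s)$.

Fix $s$ and put
$$\mg=\nabla F(\mx^*),\quad\md=\mx^s-\mx^{s-1},\quad\me=\me^{s-1},\quad\mm=M_F(\mx^{s-1},\mx^s)-\mg,$$
and $b_s=\varepsilon_s+\delta_s+\delta_{s-1}$. Then $\|\Pi\mm\|\le\varepsilon_s$ and $\|\mm\|\le L(\|\me\|+\|\md\|)$. By strong convexity,
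$$\mu\|\me\|^2\le(\mm-\nabla^2F(\mx^{s-1})\md)^T\me\le\varepsilon_s\|\me\|+L(\|\me\|+\|\md\|)\delta_{s-1}+L\|\md\|\|\me\| .$$
Since $\delta_{s-1}\le\|\me\|$, it follows that
\begin{equation}\label{ed}
\mu\|\me\|\le\varepsilon_s+L\delta_{s-1}+2L\|\md\| .
\end{equation}
Let $D_s=F(\mx^s)-F(\mx^*)-\mg^T\me^s$, which lies between $\frac\mu2\|\me^s\|^2$ and $\frac L2\|\me^s\|^2$. Below, $C$ denotes constants depending only on $\mu$ and $L$. Lemma \ref{descent}, \eqref{ed} and Young's inequality give
$$D_s-D_{s-1}\le\mm^T\md-\frac{\mu'}2\|\md\|^2\le b_s(\|\md\|+\|\mm\|)-\frac{\mu'}2\|\md\|^2\le Cb_s^2-\frac{\mu'}4\|\md\|^2 .$$
By \eqref{ed} we also have $D_{s-1}\le C(b_s^2+\|\md\|^2)$. Hence $D_s\le\rho^2D_{s-1}+Cb_s^2$ for some $\rho\in(0,1)$. Take square roots and iterate.
\end{proof}

\section{EFIX-G: Problems above the threshold}

From now on we fix one of the two classes and assume $L/\mu>\kappa_0$, where $\kappa_0$ is its threshold.

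We first normalize. Given costs $\phi_i$ with strong convexity constant $1$ and a number $R>0$, put
\begin{equation}\label{scale}
f_i(y)=\mu R^2\phi_i(y/R).
\end{equation}
If $\{\mx^s\}$ is admissible for the $f_i$, then $\{\mx^s/R\}$ is admissible for the $\phi_i$ with parameters $\theta_s/\mu$ and $\varepsilon_s/(\mu R)$. A term $\omega\ell(a^Ty)$ of $\phi_i$ becomes the sample $a/R$ repeated $\mu R^2\omega$ times, provided this number is an integer. \emph{We may therefore take $\mu=1$ and use positive rational sample weights. If the tolerances are prescribed, we may also assume that $\sup_s\varepsilon_s$ is as small as we wish.}

All examples contain a scalar function $\frac12t^2+\psi(t)$, which we call the \emph{clock}. Its model gradient is
$$h(t)\,(t'+g(t)),\qquad h=1+\psi'',\qquad g(t)=\frac{\psi'(t)-t\psi''(t)}{h(t)},$$
so its Newton map is $-g$.

\begin{lemma}\label{clock}
For every $\delta\in(0,1)$ there are an even convex $C^2$ function $\psi\ge0$ and numbers $0<(1-\delta)r_+<r_-<r_+$ with the following properties.
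\begin{itemize}
\item[(a)] $h\le h(0)\le\kappa_0+\delta$ and $hg$ is bounded. As $t\to\infty$, $\psi'$ tends to a rational limit and $\psi''$ to zero, both exponentially fast.
\item[(b)] $g$ is odd and nondecreasing, and $g(t)<t$ on $(0,r_-)$. Moreover $g(r_+)=r_+$, and $g$ is $C^1$ near $r_+$ with $g'(r_+)<1$.
\end{itemize}
For the logistic class, $\psi(t)=\frac\alpha2(\ell(t)+\ell(-t))$ with $\alpha$ rational.
\end{lemma}
\begin{proof}
In both constructions $\psi''$ is nonnegative and nonincreasing on $[0,\infty)$. There $hg=\int_0^t(\psi''(u)-\psi''(t))\,du$ is nonnegative, nondecreasing and at most $\psi'(\infty)$. Hence $g$ is nondecreasing.

For the general class take a rational $a<1$ close to $1$, and $b=(1+a)/2$. Let $\psi(0)=0$, and let $\psi''$ equal $2/(a+b)$ on $[0,a]$, vanish on $[b,\infty)$ and be linear in between. Then $h\le1+1/a$, $g=0$ on $[0,a]$, and $g=\psi'=1$ on $[b,\infty)$. Take $r_-=a$ and $r_+=1$.

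For the logistic class we have $\psi'=\alpha\sigma$, $h(0)=1+\alpha/4$ and
$$g(t)-t=t\,(\alpha c(t)-1)/h(t).$$
Let $t_0$ be the smallest positive maximizer of $c$, and take $\alpha$ slightly larger than $1/c^*$. Let $r_-$ be the first positive zero of $\alpha c-1$, and $r_+$ its first zero after $t_0$. By analyticity, $c'<0$ on some interval $(t_0,t_1)$. So $r_\pm\to t_0$ as $\alpha\downarrow1/c^*$, and eventually $c'(r_+)<0$, which gives $g'(r_+)<1$.
\end{proof}

With identical costs, equal starting vectors and exact solves, EFIX-G is Newton's method. Theorem \ref{conv} and the cycle $\pm r_+$ therefore show that $\kappa^*$ is also the threshold for global convergence of undamped Newton iterations on regularized logistic regression. The cycle persists on a network.

\begin{lemma}\label{osc}
There are $r_0,\delta_0>0$, depending only on $\psi$, with the following property. Let $\theta\ge0$ and
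$$|h(t_i)(t_i'+g(t_i))+\theta(\Lambda t')_i|\le\delta_0,\qquad i=1,\dots,N.$$
If all $t_i\ge r_0$, then all $t_i'\le-r_0$. If all $t_i\le-r_0$, then all $t'_i\ge r_0$.
\end{lemma}
\begin{proof}
Since $g'(r_+)<1$, there is $r_0\in(0,r_+)$ with $\delta_0:=g(r_0)-r_0>0$. Let all $t_i\ge r_0$. At a node where $t_i'$ is largest, $(\Lambda t')_i\ge0$, so $t_i'\le-g(r_0)+\delta_0=-r_0$. The other case is symmetric.
\end{proof}

We say that a sequence \emph{fails} if it is bounded, does not converge, and does not have $\mx^*$ as an accumulation point. By \eqref{b1},
$$\|\mx^s-\mx^{s-1}\|\le(L/\mu)\|\me^{s-1}\|+o(1).$$
So a bounded sequence fails whenever its steps are eventually bounded away from zero.

\subsection{Prescribed tolerances}

We now show that the penalty sequence can apply arbitrary forces at two consecutive iterations, whatever the starting point. The forces act on a \emph{core}, that is, a function
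$$\Psi(\eta)=\tfrac12\|\eta\|^2+\psi(t)+\sum_j\omega_j\ell(a_j^T\eta+b_j),\qquad\eta\in\RR^d,$$
with rational data and $\omega_j>0$, where $t=e_1^T\eta$ is the first coordinate. Let $\Psi(q,\eta)$ be the same expression with $b_jq$ in place of $b_j$, and put
$$L_\Psi=\Big\|I+\psi''(0)e_1e_1^T+\tfrac14\sum_j\omega_ja_ja_j^T\Big\| .$$

Let $\beta=(1,0,\dots,0)^T\in\RR^N$ and $\pi(\theta)=(I+\theta\Lambda)^{-1}\beta$. Each $\pi_i$ is a rational function with $\pi_i(0)\in\{0,1\}$ and limit $1/N$. It is thus strictly monotone for large $\theta$. Consequently there are $S\ge3$ and rational linear forms $\chi_{i1},\chi_{i2}$ on $\RR^2$ such that, for $k=1,2$ and all $i$,
\begin{equation}\label{chi}
\chi_{ik}(\pi_i(\theta_s),1)\ \begin{cases}\le-1,&S-1\le s\le S+k-2,\\ \ge1,&s\ge S+k-1.\end{cases}
\end{equation}
They depend only on $W$ and $\{\theta_s\}$.

Let rational vectors $v_S,v_{S+1}\in\RR^d$ be given. Put $v_s=0$ for $s>S+1$, $u_1=v_S-v_{S+1}$ and $u_2=v_{S+1}$. Let $Z$ be an integer that bounds the number of terms of $\Psi$ and all of $\omega_j$, $\|a_j\|$, $|b_j|$, $\|v_s\|$. Put $K=Z^4$ and $A=Z^{12}$. Writing $y=(p,q,\eta/A)\in\RR^{d+2}$, define
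\begin{equation}\label{emb}
\begin{split}
f_i(y)={}&\frac{p^2+q^2}2+A\,\ell\Big(\frac{2\beta_ip}A\Big)+A\,\ell\Big(\frac{2q}A\Big)\\
&+\frac1{A^2}\Big[\Psi(q,\eta)+K\sum_{k=1}^2\ell\Big(K\chi_{ik}(p,q)+\frac{u_k^T\eta}K\Big)\Big].
\end{split}
\end{equation}
The last two terms are called \emph{switches}. The quadratic terms add up to $\frac12\|y\|^2$ and all arguments of $\ell$ are linear in $y$. So the problem is logistic if $\psi$ is.

\begin{lemma}\label{embed}
Let $Z$ exceed a constant that depends only on $W$, $\{\theta_s\}$ and $\psi$. Then $I\preceq\nabla^2f_i\preceq(L_\Psi+1/Z)I$. If $\sup_s\varepsilon_s\le A^{-2}$, every admissible sequence is bounded and has the following properties.
\begin{itemize}
\item[(a)] For all $s\ge S$ and all $i$,
$$\|M_\Psi(\eta_i^{s-1},\eta_i^s)-v_s+\theta_s(\Lambda\eta^s)_i\|\le1/Z .$$
\item[(b)] Suppose that for large $s$ all $\eta_i^s$ lie in one convex set, on which any two values of $\nabla^2\Psi$ differ by at most $1/8$ in norm. Then $\mx^s\to\mx^*$.
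\end{itemize}
\end{lemma}
\begin{proof}
Implied constants depend only on $W$, $\{\theta_s\}$ and $\psi$, and in particular not on $\mx^0$.

\emph{Hessians.} In the variable $y$, the two terms with weight $A$ have Hessians $\mathcal O(1/A)$, and the switches have Hessians $\mathcal O(K^3/A^2+Z^2/K)$. The entries of the Hessian of $A^{-2}\Psi(q,\eta)$ that involve $q$ contribute $\mathcal O(Z^4/A)$. Hence, for all $y$,
\begin{equation}\label{hess}
\nabla^2f_i(y)=\operatorname{diag}\big(I_2,\nabla_\eta^2\Psi(q,\eta)\big)+\mathcal O(Z^{-2}).
\end{equation}
This gives the upper bound. The lower bound follows from convexity of $\ell$ and $\psi$.

\emph{Bounds on the iterates.} By \eqref{T} and Lemma \ref{clock}(a), $M_{f_i}(y,0)=\mathcal O(1)$ for all $y$. So \eqref{b3} gives $\mx^s=\mathcal O(1)$ for $s\ge1$. Multiply the $\eta$-rows of \eqref{adm} by $A$ and regard them as a linear system for $\eta^s$, with $p^s$ and $q^s$ given. Its matrix is $\succeq I$. The mixed second derivatives of the bracket in \eqref{emb} are $\mathcal O(Z^4+KZ)$, and the rest of the right-hand side is $\mathcal O(Z^3)$. Thus $\eta^s=\mathcal O(Z^5)$ for $s\ge1$. At these iterates the arguments of the core terms are $\mathcal O(Z^6)$, and those of the switches are $K\chi_{ik}(p,q)+\mathcal O(Z^2)$.

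\emph{The coordinates $p$ and $q$.} Let $s\ge2$. By \eqref{T}, the second line of \eqref{emb} contributes $A^{-2}\mathcal O(Z^9+K^3)=\mathcal O(1/A)$ to the $p$- and $q$-rows. The terms with weight $A$ contribute $-\beta_i+\mathcal O(1/A)$ and $-1+\mathcal O(1/A)$, respectively. Therefore
$$p_i^s=\pi_i(\theta_s)+\mathcal O(1/A),\qquad q_i^s=1+\mathcal O(1/A),\qquad s\ge2 .$$

\emph{Proof of (a).} For $s\ge S$, the arguments of the switches at $x_i^{s-1}$ have modulus at least $K/2$, with the signs given by \eqref{chi}. By \eqref{T}, the switches contribute $-v_s+\mathcal O(ZKe^{-K/2})$ to the $\eta$-rows multiplied by $A$. Replacing $q_i^{s-1}$ and $q_i^s$ by $1$ changes each argument of a core term by $\mathcal O(Z/A)$. The derivatives of $T$ there are $\mathcal O(Z^6)$, and $\sum_j\omega_j\|a_j\|\le Z^3$. So the rows change by $\mathcal O(Z^{10}/A)=\mathcal O(Z^{-2})$. Finally, $A\varepsilon_s\le1/A$.

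\emph{Proof of (b).} Replacing $q=1+\mathcal O(1/A)$ by $1$ in \eqref{hess} costs $\mathcal O(Z^5/A)$. Hence $\Delta_s\le1/4$ for large $s$, and \eqref{b2} gives $\|\me^s\|\le\frac13\|\me^{s-1}\|+o(1)$.
\end{proof}

\begin{te}\label{fail}
Let $W$, $\{\theta_s\}$ and $\{\varepsilon_s\}$ satisfying A1 and A3 be given. If $L>2\mu$, there is a problem in the general class with $n=3$ on which every admissible sequence fails, for every $\mx^0$. If $L>\kappa^*\mu$, there is such a problem in the logistic class.
\end{te}
\begin{proof}
Normalize $\mu=1$ and choose a clock with $h(0)<L$. Use Lemma \ref{embed} with $\Psi(t)=\frac12t^2+\psi(t)$, a rational $v_S\ge Lr_0+1+\sup|hg|$, and $v_{S+1}=0$. Take $Z$ so large that $1/Z\le\min\{\delta_0,L-h(0)\}$.

At a node where $t_i^S$ is smallest, $(\Lambda t^S)_i\le0$. So Lemma \ref{embed}(a) gives $h(t_i^{S-1})t_i^S\ge Lr_0$, and all $t_i^S\ge r_0$. By Lemma \ref{osc}, $(-1)^{s-S}t_i^s\ge r_0$ for all $s\ge S$. The steps are thus bounded away from zero.
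\end{proof}

\subsection{Balanced tolerances}

The experiments in \cite{efix} use $\theta_s=2L\,s!$ and the error balancing rule (24) of that paper. This rule satisfies
\begin{equation}\label{bal}
\varepsilon_s\le E\sqrt{f(0)}\,/\,\theta_s,
\end{equation}
with $E$ depending only on $\mu$, $L$ and $W$. Under \eqref{scale}, the bound \eqref{bal} keeps its form, with a constant independent of $R$. The tolerances can therefore no longer be scaled away, and the error that they permit in the network average can exceed the disagreement. The next construction uses samples that respond to $p^2$. A common shift of all nodes cannot hide the disagreement from them.

\begin{te}\label{balanced}
Let $W$, $\theta_0>0$ and $E>0$ be given, and let $\theta_s=\theta_0\,s!$. If $L>2\mu$, there is a problem in the general class, with $n=3$ and nonnegative costs, on which every sequence that is admissible with tolerances satisfying \eqref{bal} fails, for every $\mx^0$. If $L>\kappa^*\mu$, there is such a problem in the logistic class.
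\end{te}
\begin{proof}
Normalize $\mu=1$ and choose a clock with $h(0)<L$. In this proof $\beta=(1,-1,0,\dots,0)^T$, and $\gamma$, $K$, $S$ are positive integers to be chosen. For $y=(p,q,v)$ put
$$t=\gamma^5Kv,\qquad U_\pm=q\pm Kp+Kv/\gamma^2,\qquad U_0=q-Kv/\gamma^2,$$
$$f_i(y)=\tfrac12\|y\|^2+\ell(\beta_ip)+\ell(q)+\frac{\psi(t)}{\gamma^{10}K^2}+\frac{\ell(U_+)+\ell(U_-)+2\ell(U_0)}{\gamma^2K^2}.$$
Constants below are independent of $\gamma$, $K$, $S$ and the sequence. The Hessians are bounded by $\max\{5/4,h(0)\}+\mathcal O(\gamma^{-2})$, which is less than $L$ for large $\gamma$. Also $f(0)=\mathcal O(1)$, so $\varepsilon_s=\mathcal O(1/\theta_s)$.

\emph{Distance from a reference point.} Let $\bar q>0$ solve $\bar q+\ell'(\bar q)=0$. Put $\bar y=(0,\bar q,0)$ and $d_s=\|\mx^s-(\bar y;\dots;\bar y)\|$. We have
$$|T(u,u')-\ell'(u')|\le\min\{2+|u'|/4,\ |u-u'|/4,\ |u-u'|^2\}.$$
So the first three terms of $f_i$ contribute $(-\beta_i/2,0,0)$ to $M_{f_i}(y,\bar y)$, up to errors of this form in the $p$- and $q$-components. By \eqref{T} and Lemma \ref{clock}(a), the other terms contribute $\mathcal O(1/(\gamma^2K))$. Since $\sum_i\beta_i=0$, Lemma \ref{lin} gives
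\begin{equation}\label{rec}
d_s\le\min\{C_0,\ d_{s-1}/4,\ d_{s-1}^2\}+\frac{C_0}{\theta_s}+\frac{C_0}{\gamma^2K}.
\end{equation}
In particular the sequence is bounded. Define $\bar d_0=\infty$ and
$$\bar d_s=\min\{C_0,\bar d_{s-1}/4,\bar d_{s-1}^{\,2}\}+2C_0/\theta_s .$$
Then $\bar d_s=\mathcal O(4^{-s})$ and $\theta_s\bar d_s\le(s\bar d_{s-1})\,\theta_{s-1}\bar d_{s-1}+2C_0$. Hence $\theta_s\bar d_s\le C_1$ for all $s\ge1$.

\emph{Choice of parameters.} The function
$$\Xi(u)=T(\bar q+u,\bar q)+T(\bar q-u,\bar q)-2\ell'(\bar q)=-\ell'''(\bar q)u^2+\mathcal O(u^4)$$
is positive for $0<|u|\le c_1$, for some $c_1\le1$. We take $\gamma$ large, then $S$ large in terms of $\gamma$, and set $K=\lfloor c_1\theta_S/C_1\rfloor$. Then $\gamma^2K\ge\theta_S$, so $d_s\le\bar d_s$ for $s\le S$ and $Kd_S\le c_1$. If $s>S$ and $Kd_{s-1}\le1$, then \eqref{rec} gives $Kd_s\le1/K+\mathcal O(1/S)+C_0/\gamma^2$. By induction,
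\begin{equation}\label{late}
Kd_s\le2C_0/\gamma^2,\qquad s>S.
\end{equation}

\emph{Disagreement at iteration $S$.} The $p$-component of $M_{f_1}(x_1^{S-1},x_1^S)$ is $-\frac12+\mathcal O(d_{S-1}+d_S+1/K)$. So \eqref{adm} forces $\theta_S(\Lambda p^S)_1\ge1/4$, and
\begin{equation}\label{dis}
\frac{c_1}{16C_1}\le\max_iK|p_i^S|\le c_1 .
\end{equation}

\emph{The clock.} For $s>S$, the $v$-rows of \eqref{adm} multiplied by $\gamma^5K$ read
$$h(t_i^{s-1})\big(t_i^s+g(t_i^{s-1})\big)+\theta_s(\Lambda t^s)_i=-\gamma B_i^s+\mathcal O(\gamma^5/S).$$
Here $B_i^s=T_++T_--2T_0$ with $T_*=T(U_*(x_i^{s-1}),U_*(x_i^s))$. By $Kd_S\le c_1$ and \eqref{late},
$$B_i^{S+1}=\Xi(Kp_i^S)+\mathcal O(\gamma^{-2}),\qquad B_i^s=\mathcal O(\gamma^{-2})\quad(s\ge S+2).$$
The numbers $\Xi(Kp_i^S)$ are nonnegative, and by \eqref{dis} one of them exceeds a positive constant.

The matrix $\operatorname{diag}(h(t_i^S))+\theta_{S+1}\Lambda$ is an M-matrix whose inverse has norm at most $1$. This inverse dominates $(LI+\theta_{S+1}\Lambda)^{-1}$ entrywise, and the entries of the latter tend to $1/(LN)$ as $S\to\infty$. Hence, for a constant $c_2>0$ and all $i$,
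$$t_i^{S+1}\le-c_2\gamma+\mathcal O(1)\le-r_0 .$$
For $s\ge S+2$ the right-hand side of the clock equation is $\mathcal O(1/\gamma+\gamma^5/S)$, which is at most $\delta_0$ in modulus. By Lemma \ref{osc} the clock oscillates forever, and the sequence fails.
\end{proof}

\section{Complexity results}

Theorem \ref{fail} uses only one of the two forces in Lemma \ref{embed}. With both, the first can erase the state of the core and the second can load a chosen state. To follow the iterates afterwards, we use a maximum principle.

Let $X\subseteq\RR^d$, and let $Y$ be a box, that is, a product of compact nondegenerate intervals. Write $X\to Y$ \emph{under the force $v$} if the following holds for all $\eta\in X$, $\eta'\in Y$ and all $k$. The number $[M_\Psi(\eta,\eta')-v]_k$ is greater than $1/Z$ when $\eta'_k$ is the upper end of its interval, and less than $-1/Z$ when $\eta'_k$ is the lower end.

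\begin{lemma}\label{trap}
In the setting of Lemma \ref{embed}, let $s\ge S$ and let $X\to Y$ under the force $v_s$. If all $\eta_i^{s-1}\in X$, then all $\eta_i^s\in Y$.
\end{lemma}
\begin{proof}
Let $Y$ have center $\xi$ and half-widths $\delta_k$. Suppose that $\varrho=\max_{i,k}|\eta^s_{ik}-\xi_k|/\delta_k>1$. Let the maximum be attained at $(i,k)$, with $\eta^s_{ik}>\xi_k$, say. Then $(\Lambda\eta^s)_{ik}\ge0$. The affine function
$$a\mapsto\big[M_\Psi\big(\eta_i^{s-1},\ \xi+a(\eta_i^s-\xi)/\varrho\big)-v_s\big]_k$$
is less than $-1/Z$ at $a=-1$ and greater than $1/Z$ at $a=1$. It is thus greater than $1/Z$ at $a=\varrho$, which contradicts Lemma \ref{embed}(a).
\end{proof}

\begin{te}\label{hard}
Fix $W$, $\{\theta_s\}$ and $\{\varepsilon_s\}$ satisfying A1 and A3, a rational $\mu>0$, and $L>\kappa^*\mu$. For every language in PSPACE there is a polynomial time algorithm that maps a word to a logistic problem with constants $\mu$ and $L$, given as an explicit list of rational samples, such that:
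\begin{itemize}
\item[(a)] if the word is in the language, every admissible sequence converges to $\mx^*$, for every $\mx^0$;
\item[(b)] otherwise every admissible sequence fails, for every $\mx^0$.
\end{itemize}
The same holds in the general class for $L>2\mu$, with costs that also contain one rescaled copy of a fixed cubic spline.
\end{te}
\begin{proof}
Normalize $\mu=1$.

\emph{Step 1: a Boolean system.} One step of a deterministic polynomial space machine with absorbing halting states is computed by a layered circuit of polynomial size and some depth $D$, whose gates are conjunctions of two literals. Identify its output layer with its input layer. Initialize the input layer with the initial configuration, and the inner layers with their values on that configuration. If all gates are updated simultaneously, then after $j$ updates the input layer holds configuration number $\lceil j/D\rceil$. Add a last bit that copies the indicator of the accepting state.

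We obtain a map $G:\{0,1\}^m\to\{0,1\}^m$ and a state $\zeta^0$. The last bit of $G^j(\zeta^0)$ is $1$ for all large $j$ if the word is accepted, and $0$ for all $j$ otherwise. No component of $G$ reads the last bit. Let $V_k(\zeta)$ be the number of false literals of gate $k$, extended to $\RR^m$ as an affine function. Then $G_k(\zeta)=1$ exactly when $V_k(\zeta)=0$.

\emph{Step 2: the core.} Fix a rational $\tau\in(0,1)$ with $\kappa_0+2\tau<L$. Take a clock from Lemma \ref{clock} with $\delta\le\tau$ and $1-\delta>(L-\tau)/(L+\tau)$. Let $P$ be $m$ plus a large integer constant. Below, $\mathcal O$ and $o$ refer to $P\to\infty$, uniformly in $G$, and \emph{negligible} means smaller than every power of $1/P$. Compute a rational $r$ with $|r-r_+|\le P^{-26}$. This takes polynomial time, since $r_+$ is $1$ or a simple zero of a fixed elementary function.

Write $\eta=(t,P^{-18}z)$, where $z$ consists of two registers $z_\nu\in\RR^m$, $\nu\in\{1,-1\}$. Define
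\begin{gather*}
U^\pm_{\nu,k}=P^{10}(\nu t/r-1)+z_{-\nu,k}\pm PV_k(z_\nu),\qquad U_0=P^{23}(r-t)+P(1-z_{1,m}),\\
\Psi(\eta)=\tfrac12\|\eta\|^2+\psi(t)+P^{-46}\sum_{\nu,k,\pm}\ell(U^\pm_{\nu,k})+4\tau P^{-46}\ell(U_0).
\end{gather*}
The pair $U^\pm_{\nu,k}$ is a \emph{gate of phase $\nu$}. It reads $z_\nu$ and writes $z_{-\nu,k}$ when $t\approx\nu r$. The last term is a \emph{brake} that will stop the clock.

In the variable $\eta$, each $\nabla U^\pm_{\nu,k}$ has at most four nonzero entries, of size $\mathcal O(P^{19})$. The vector $\nabla U_0$ has the two nonzero entries $-P^{23}$ and $-P^{19}$. Hence
\begin{equation}\label{corehess}
\nabla^2\Psi(\eta)=I+\big(\psi''(t)+4\tau\ell''(U_0)\big)e_1e_1^T+\mathcal O(P^{-4}),
\end{equation}
both in the spectral norm and in the maximum row sum norm. In the same way, $L_\Psi\le\kappa_0+2\tau+o(1)$. We apply Lemma \ref{embed} with $Z=P^{50}$, so A2 holds.

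Let $M_t$ be the first component of $M_\Psi(\eta,\eta')$. For a coordinate $z_a$, let $M_a$ be the corresponding component multiplied by $P^{18}$. With $T_U=T(U(\eta),U(\eta'))$ and sums over the $4m$ gate terms,
\begin{align*}
M_t&=h(t)(t'+g(t))+P^{-36}\sum_U\frac\nu r\,T_U-4\tau P^{-23}T_{U_0},\\
M_a&=z_a'+P^{-10}\sum_U\frac{\partial U}{\partial z_a}\,T_U-\mathbf 1_{a=(1,m)}\,4\tau P^{-9}T_{U_0}.
\end{align*}
For $\zeta\in\{0,1\}^m$, let $\cR(\nu,\zeta)$ be the box
$$|t-\nu r|\le P^{-24},\qquad\|z_\nu-\zeta\|_\infty\le P^{-6},\qquad\|z_{-\nu}\|_\infty\le P^{-6}.$$
In the variable $\eta$, every sign condition verified below holds with a margin of order at least $P^{-24}$, which exceeds $1/Z$.

\emph{Step 3: erasing and loading.} Let $v_S=P^3(1,\dots,1)^T$. Let $\cB_*$ be the box in which $t\in[P^3/(2L),2P^3]$ and all other coordinates of $\eta$ lie in $[P^3-P,P^3+P]$. For every $\eta$,
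$$M_\Psi(\eta,\eta')=\nabla^2\Psi(\eta)\eta'+M_\Psi(\eta,0),\qquad M_\Psi(\eta,0)=\mathcal O(1).$$
So \eqref{corehess} gives $\RR^d\to\cB_*$ under the force $v_S$.

On $\cB_*$ we have $U_0\le-P^{23}$ and $U^\pm_{\nu,k}=P^{21}(1\pm n_kP+o(1))$, where the integer $n_k$ is the sum of the coefficients of the linear part of $V_k$. All terms are therefore saturated, with known signs. By \eqref{T} and Lemma \ref{clock}(a), for $\eta\in\cB_*$ and bounded $\eta'$,
$$M_\Psi(\eta,\eta')=\eta'+b+\text{negligible},\qquad b=\psi'(\infty)e_1-\sum\omega_ja_j,$$
where the sum runs over the terms with negative argument. Let $v_{S+1}$ be $b$ plus the center of $\cR(1,\zeta^0)$. Then $\cB_*\to\cR(1,\zeta^0)$ under the force $v_{S+1}$. From now on the force is zero.

\emph{Step 4: one update.} We claim that $\cR(\nu,\zeta)\to\cR(-\nu,G(\zeta))$, unless $\nu=1$ and $\zeta_m=1$. Let $\eta$ and $\eta'$ lie in these two boxes. Then $U_0(\eta)\ge P/2$, so $T_{U_0}$ is negligible. The gates of phase $-\nu$ are saturated and have $T_U=\mathcal O(1)$. For a gate of phase $\nu$,
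$$U^\pm_{\nu,k}(\eta)=\pm PV_k(\zeta)+\mathcal O(P^{-5}),\qquad U^\pm_{\nu,k}(\eta')-U^\pm_{\nu,k}(\eta)=-2P^{10}+\mathcal O(P).$$
If $V_k(\zeta)\ge1$, again $T_U=\mathcal O(1)$. If $V_k(\zeta)=0$, then $\ell''(U)=\frac14+\mathcal O(P^{-10})$ because $\ell''$ is even. Both terms of the pair then have $P^{-10}T_U=-\frac12+\mathcal O(P^{-9})$. Such a pair contributes $-1+\mathcal O(P^{-9})$ to the component that it writes. Its contributions to a component that it reads have opposite signs and cancel up to $\mathcal O(P^{-8})$.

Let $\bar z$ be the $z$-part of the center of $\cR(-\nu,G(\zeta))$. Summing over at most $2P$ gates gives
$$M_a=z'_a-\bar z_a+\mathcal O(P^{-7}),\qquad M_t=h(t)(t'+g(t))+\mathcal O(P^{-25}).$$
Moreover $|g(t)-\nu r|\le\vartheta P^{-24}$ for a constant $\vartheta<1$, because $0\le g'(r_+)<1$. The claim follows.

\emph{Step 5: braking.} Put $\rho_0=(1-\delta)r_+<r_-$. Let $\cB_0$ be the box
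$$|t|\le\rho_0,\qquad P^{13}\le z_{1,m}\le P^{15},\qquad|z_a|\le2\quad(a\ne(1,m)).$$
We claim that $\cR(1,\zeta)\to\cB_0$ if $\zeta_m=1$. Now $U_0(\eta)=\mathcal O(1/P)$ and $U_0(\eta')=P^{23}(r-t')+\mathcal O(P^{16})$. Hence
$$4P^{-23}T_{U_0}=r-t'+o(1).$$
The gates of phase $-1$ are saturated. Those of phase $1$ do not involve $z_{1,m}$, and their arguments change by $P^{10}(t'/r-1)+\mathcal O(P)$. As in Step 4, the gates contribute in total either $o(1)$ or $\frac12(t'/r-1)+o(1)$ to each $M_a$. Thus $|M_a-z_a'|\le1+o(1)$ for $a\ne(1,m)$, while
$$M_{(1,m)}=z'_{1,m}-\tau P^{14}(r-t'+o(1)),\qquad M_t=h(r)(t'+r)+\tau(t'-r)+o(1).$$
The main part of $M_t$ vanishes at $t'=-r(h(r)-\tau)/(h(r)+\tau)$. This point has modulus at most $r(L-\tau)/(L+\tau)$, which is below $\rho_0$ by a constant margin. Also $r-t'$ lies between two positive constants. The claim follows.

\emph{Step 6: decay.} Put $\rho_{j+1}=(\rho_j+g(\rho_j))/2$. Since $0\le g(t)<t$ on $(0,r_-)$, we have $\rho_j\downarrow0$ and $g(\rho_j)<\rho_{j+1}$. Fix $J\ge1$ such that $\psi''$ varies by at most $1/10$ on $[-\rho_J,\rho_J]$. For $1\le j\le J$, let $\cB_j$ be the box $|t|\le\rho_j$, $\|z\|_\infty\le2$.

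On each of $\cB_0,\dots,\cB_J$ we have $U_0\ge P$, and all gate arguments have modulus at least $P$. For the gate that writes $z_{1,m}$, this follows on $\cB_0$ from $z_{1,m}\ge P^{13}$. In all other cases it follows from $|t|\le\rho_0$. So for $\eta$ and $\eta'$ in these boxes,
$$M_a=z_a'+o(1),\qquad M_t=h(t)(t'+g(t))+o(1).$$
Hence $\cB_0\to\cB_1\to\dots\to\cB_J\to\cB_J$. On $\cB_J$, \eqref{corehess} shows that $\nabla^2\Psi$ varies by at most $1/8$.

\emph{Step 7: conclusion.} By Lemma \ref{trap} and Steps 3 and 4, every admissible sequence satisfies
\begin{equation}\label{run}
\eta_i^{S+1+j}\in\cR\big((-1)^j,G^j(\zeta^0)\big),\qquad i=1,\dots,N,
\end{equation}
up to and including the first even $j$ at which the last bit is $1$. If the word is rejected, \eqref{run} holds forever and the sequence fails. If it is accepted, the $\eta_i^s$ enter $\cB_J$ and stay there, and Lemma \ref{embed}(b) gives $\mx^s\to\mx^*$.

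All data in \eqref{emb} are rational and computable in polynomial time. The weights, their common denominator and the reciprocal of the required tolerance are bounded by a polynomial in $P$. So \eqref{scale} can be applied with a polynomially bounded integer $R\ge A^2$, and the list of samples has polynomial length.
\end{proof}

The complexity bound of \cite[Corollary 3.1]{efix} is polynomial in the data of a quadratic problem. Above the threshold there is no such bound, even if convergence is assumed.

\begin{cor}\label{slow}
In the setting of Theorem \ref{hard} there is a constant $S$ with the following property. For every integer $b\ge1$ there is a problem of size polynomial in $b$ on which every admissible sequence, for every $\mx^0$, converges to $\mx^*$ but satisfies
$$\|\mx^s-\mx^*\|\ge1\qquad\text{for }S<s\le S+2^b .$$
\end{cor}
\begin{proof}
Use a machine that counts to $2^b$ and then accepts. For these $s$, \eqref{run} gives $|t_i^s|\ge r-P^{-24}$, while the limit has $|t|\le\rho_0$. After scaling, the distance is at least $(R/A)(r-P^{-24}-\rho_0)\ge1$.
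\end{proof}

\section{Conclusions}

The convergence assumption in the theory of EFIX-G can be dropped when $L/\mu<2$, and for logistic regression when $L/\mu<\kappa^*$. Neither constant can be increased, even if one is free to choose the starting point and asks only for one optimal accumulation point. For prescribed tolerances, the same constants separate guaranteed convergence from PSPACE-hardness.

The examples depend on the network and on the parameter rules. Some dependence on the parameters is unavoidable. For a fixed problem, the first identity in the proof of Lemma \ref{basic} gives convergence from points near $\mx^*$, once $\theta_1$ is large enough and the tolerances are small enough. Theorem \ref{fail} shows that such parameters cannot be determined from $\mu$, $L$ and $W$ alone.

The examples also use many repeated samples and features of very different sizes, and their oscillations are small compared with $\|y^*\|$. They make no claim about typical data. We have not treated the case $L/\mu=\kappa_0$, or implementations that stop the inner solver before \eqref{adm} holds.

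\end{document}
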